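# Bounded Regret for Stochastic Contextual Bandits with General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual bandits with general constraints, where rewards and costs are learned through regression oracles. The best known problem-dependent guarantee is $O(\log T/\Delta^\star)$ regret with $\tilde O(\sqrt T)$ violation. It requires finitely many contexts and a non-degenerate benchmark, and we show that $1/\Delta^\star$ grows at least linearly with the number of contexts. We remove both requirements and, with the same violation, obtain regret
$$O\Big(\frac1{\Delta^\circ}\log\Big(1+\min\Big\{T,\frac1{G\Delta^\circ}\Big\}\Big)\Big).$$
Here $G$ is the reward lost by imposing the constraints, and $\Delta^\circ\ge\Delta^\star/3$ is a new gap that is positive whenever $G>0$. The regret is therefore bounded independently of $T$ on every feasible instance where the constraints matter, for any context space and without Slater's condition. The bound allows no cancellation across rounds, and we give a matching lower bound. A primal–dual variant that does not know the context distribution attains logarithmic regret in terms of a quantile of the action gaps.

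## 1 Introduction

In a constrained contextual bandit, each action earns a reward and incurs costs, and both depend on an observed context. The learner must collect reward while keeping the accumulated costs small. Budgets, fairness requirements and safety limits all take this form. Function approximation lets the learner handle far more contexts than it could study one at a time.

Worst-case guarantees for this problem do not depend on the number of contexts, but the known problem-dependent guarantee does. This paper removes that dependence. It also shows that constraints which affect the optimum make bounded regret possible, because the violation that learning already entails can pay for exploration.

## 2 Related Work and Contributions

**Hard constraints.** In bandits with knapsacks (Badanidiyuru et al., 2018), play stops when a budget runs out. Logarithmic or constant regret is known in several such models under non-degeneracy conditions (Wu et al., 2015; Flajolet & Jaillet, 2017; Chen et al., 2024). Ma et al. (2023) use a margin condition on the Lagrangian.

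**Soft constraints.** For general function classes, Slivkins et al. (2024) obtain $\tilde O(\sqrt T/\nu)$ regret and violation with a Slater constant $\nu$. Guo et al. (2025) obtain $\tilde O(\sqrt T)$ without Slater's condition. Pandit et al. (2026) give square-root bounds without cancellation under Slater's condition.

Shifting a constraint to trade regret against violation is a classical device, usually applied by tightening (Mahdavi et al., 2012; Liu et al., 2021). Zuo et al. (2026) use a decaying margin to obtain bounded violation in constrained MDPs. We shift in the opposite direction.

**Problem-dependent guarantees.** For safe linear bandits, Gangrade et al. (2024) assign gaps to sets of active constraints and prove $O(\log^2T)$ regret with $\tilde O(\sqrt T)$ violation. They also show that, without cancellation, one of the two metrics must be $\Omega(\sqrt T)$ even when gaps are large.

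The closest work is Ben Yahmed (2026), whose setting we adopt. Theorem 5.1 of that paper shows that an optimistic linear program, OPALP, has regret $O(\min\{\log T/\Delta^\star,\sqrt{T\log T}\})$ and violation $\tilde O(\sqrt T)$.

In an unconstrained problem, Chen & Zhang (2026) trim the contexts with the smallest gaps and pay a term linear in the horizon for them. In our bounds the trimmed contexts cost no regret.

| Reference | Regret | Violation | Contexts | Further requirements |
|---|---|---|---|---|
| Slivkins et al. (2024) | $\tilde O(\sqrt T/\nu)$ | $\tilde O(\sqrt T/\nu)$ | any | Slater's condition |
| Guo et al. (2025) | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | any | known distribution |
| Ben Yahmed (2026) | $O(\log T/\Delta^\star)$ | $\tilde O(\sqrt T)$ | finite | known distribution, non-degeneracy |
| Theorem 5.1 | $O(\log T/\Delta^\circ)$, **bounded if $G>0$** | $\tilde O(\sqrt T)$ | any | known distribution |
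| Theorem 6.1, any $\kappa\ge1$ | $O(\log T/\Delta_\kappa)$ | $\tilde O(\kappa\sqrt T)$ | any | none |

Table 1: Guarantees under general constraints.

**Contributions.** We address the following question.

*How small can the regret be, at violation $\tilde O(\sqrt T)$, when the optimal active set cannot be identified?*

1. We define a gap $\Delta^\circ$ for every feasible instance. It is at least $\Delta^\star/3$. It vanishes exactly when the constraints do not affect the optimal value and the unconstrained problem has no gap (Section 4).
2. We give an anytime algorithm with the regret stated in the abstract. It keeps the worst-case regret and violation of OPALP (Section 5).
3. We show that logarithmic regret can be obtained without linear programming or knowledge of the context distribution (Section 6).
4. We prove lower bounds for both results (Section 7).

## 3 Setting

**Formulation.** Contexts $c_t$ are drawn i.i.d. from a distribution $\mathcal P$ on an arbitrary measurable space $\mathcal C$. The learner sees $c_t$ and picks $a_t$ from a finite set $\mathcal A$ with $|\mathcal A|\ge2$. It then observes a reward in $[0,1]$ and a cost vector in $[-1,1]^d$. The history $\mathcal H_t$ includes the learner's past randomization.

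**Assumption 3.1.** There are $r\in\mathcal R$ and $\psi=(\psi_1,\dots,\psi_d)\in\Psi$ such that, given $(\mathcal H_{t-1},c_t,a_t)$, the reward and cost have means $r(c_t,a_t)$ and $\psi(c_t,a_t)$.

A policy $\pi$ maps contexts to distributions on $\mathcal A$. For a bounded function $F(c,a)$, write
$$F(\pi)=\mathbb E_{c\sim\mathcal P,\,a\sim\pi(c)}F(c,a),\qquad \|F\|_\pi=\sqrt{F^2(\pi)}.$$
Policies form a weakly compact convex subset of $L^2(\mathcal P)^{\mathcal A}$. Hence the joint range of finitely many maps $\pi\mapsto F(\pi)$ is compact and convex. All selections are taken to be measurable, and $1/0=\infty$.

**Offline benchmark problem.** For $s\ge0$, let
$$v(s)=\max\{r(\pi):\ \psi_i(\pi)\le s\ \text{ for all } i\}.$$

**Assumption 3.2.** The problem defining $v(0)$ is feasible.

Let $v^\star=v(0)$, and let $\pi^\star$ attain it. Since $v(1)$ is the unconstrained optimum, we call
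$$G=v(1)-v^\star\in[0,1]$$
the *price of the constraints*.

**Learning problem.** Let $\pi_t$ be the policy that generates $a_t$ given $\mathcal H_{t-1}$.

**Definition 3.1.** Regret and violation, and their versions without cancellation, are
$$R_T=\mathbb E\sum_{t\le T}(v^\star-r(\pi_t)),\qquad V_T=\max_i\mathbb E\sum_{t\le T}\psi_i(\pi_t),$$
$$R_T^+=\mathbb E\sum_{t\le T}(v^\star-r(\pi_t))_+,\qquad V_T^+=\mathbb E\sum_{t\le T}\max_i(\psi_i(\pi_t))_+ .$$

Ben Yahmed (2026) states the main bounds for $R_T\le R_T^+$ and $V_T\le V_T^+$.

**Online regression oracles.** Estimates $(\hat r,\check\psi,\varepsilon)$ are *valid* if $0\le\hat r-r\le\varepsilon$ and $0\le\psi_i-\check\psi_i\le\varepsilon$ everywhere, for all $i$.

**Assumption 3.3.** There are a known $\beta\ge1$ and a known integer $N\ge3$ with the following property. An oracle started with confidence $\delta$ and fed the observations of any learner, for a given number of rounds, maintains estimates $(\hat r_t,\check\psi_t,\varepsilon_t)$. With probability at least $1-\delta$, all of them are valid and
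$$\sum_t\varepsilon_t(c_t,a_t)^2\le\beta\log(N/\delta),$$
where the sum runs over the rounds fed to the oracle.

This is Assumption 3.3 of Ben Yahmed (2026) with its constant written out. There $N$ is the size of the larger function class. In general $\beta$ depends on the classes. Unlike OPALP, our algorithms read $\varepsilon_t$, $\beta$ and $N$. By clipping, we may assume that $\hat r_t\in[0,1]$, $\check\psi_t\in[-1,1]^d$ and $\varepsilon_t\in[0,2]$ always.

## 4 Suboptimality Characterization

For prices $\mu\in\mathbb R^d_+$, let $|\mu|$ be the $\ell_1$ norm and $\ell_\mu=r-\mu\cdot\psi$. The dual function and the Lagrangian action gap are
$$D(\mu)=\mathbb E_c\max_a\ell_\mu(c,a),\qquad g_\mu(c,a)=\max_b\ell_\mu(c,b)-\ell_\mu(c,a).$$
Note that $|g_\mu-g_\nu|\le2|\mu-\nu|$. Every policy satisfies
$$r(\pi)=D(\mu)+\mu\cdot\psi(\pi)-g_\mu(\pi).\tag{1}$$
By (1) and the concavity of $v$,
$$D(\mu)+|\mu|s\ \ge\ v(s)\ \ge\ v^\star+Gs\qquad(0\le s\le1).\tag{2}$$

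We consider policies that are nearly greedy for some prices and that slightly overspend every priced resource.

**Definition 4.1 (Candidates).** A triple $(s,\mu,\pi)$ with $s>0$ is a *candidate* if
$$\|g_\mu\|_\pi\le s,\qquad \psi_i(\pi)\le3s\ \text{ for all }i,\qquad \psi_i(\pi)\ge2s\ \text{ whenever }\mu_i>0 .$$
Its *shortfall* is $\rho=v^\star+Gs-r(\pi)$. It is *deficient* if $\rho>0$.

**Definition 4.2 (Sub-optimality gap).** The gap of a deficient candidate is $\max\{s,\|g_\mu\|_\pi^2/\rho\}$. Let $\Delta^\circ$ be the infimum of these gaps, capped at $1$.

The gap depends only on $(\mathcal P,r,\psi)$. By definition, every candidate with $s<\Delta^\circ$ satisfies
$$v^\star-r(\pi)\le\|g_\mu\|_\pi^2/\Delta^\circ-Gs.\tag{3}$$

The next quantity is easier to evaluate. Let $m_\mu(c)$ be the smallest positive value of $g_\mu(c,\cdot)$, or $\infty$ if there is none.

**Definition 4.3 (Quantile gap).** For $\kappa\ge1$, let
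$$H_\kappa(\mu)=\sup\{h\ge0:\ \mathcal P(m_\mu<h)\le\kappa^2|\mu|^2\},$$
$$\Delta_\kappa=\min\Big\{1,\ \inf_{\mu\ge0}\max\Big\{H_\kappa(\mu),\frac{D(\mu)-v^\star}2\Big\}\Big\}.$$

Thus only nearly optimal prices matter, and at prices $\mu$ the hardest $\kappa^2|\mu|^2$ fraction of the contexts is ignored. The next three lemmas are proved in Appendix A, which also recalls the definition of $\Delta^\star$.

**Lemma 4.1 (Comparison).** If $\mathcal C$ is finite and the benchmark is non-degenerate, then $\Delta^\circ\ge\Delta^\star/3$. If also $|\mathcal C|>d$, then $\Delta^\star\le2/(|\mathcal C|-d)$.

**Lemma 4.2 (Explicit bounds).** We have $\Delta^\circ\ge\Delta_1$, and $\Delta_\kappa\ge G/4$ whenever $\kappa\ge2/G$. If $B,\alpha>0$ satisfy $\mathcal P(m_\mu<h)\le Bh^\alpha$ for all $h>0$ and $|\mu|\le1$, then
$$\Delta_1\ge\min\big\{G/4,\ (G^2/(4B))^{1/\alpha}\big\}.$$

**Lemma 4.3 (Suboptimality characterization).** On any feasible instance, $\Delta^\circ>0$ if and only if $G>0$ or $\operatorname{ess\,inf}m_0>0$.

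**Example 1.** Let $c$ be uniform on $[0,1]$, with two actions whose reward–cost pairs are $(c,\frac12)$ and $(0,-\frac12)$. Then $G=1/8$ and $m_\mu(c)=|c-\mu|$ almost surely. The action gaps at the optimal price are arbitrarily small, yet Lemma 4.2 gives $\Delta^\circ\ge1/512$.

Now let $c$ be uniform on $\{1/n,\dots,1\}$ with $n$ odd. Then $\mathcal P(m_\mu<h)\le2h+1/n$, and the same argument gives $\Delta^\circ\ge10^{-3}$ for large $n$. In contrast, $\Delta^\star\le2/(n-1)$.

## 5 Algorithm and Theoretical Results

We make two changes to OPALP. First, the constraints receive a slack proportional to the root-mean-square width of the policy that the program itself returns. Second, a policy with large width is played only with small probability, and the last accurate policy is played otherwise. The second change resembles conservative exploration (Wu et al., 2016), with a learned baseline that eventually earns more than $v^\star$.

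Set
$$L_t=\beta\log(Nt),\qquad f_t=10\sqrt{L_t/t},\qquad n_{-1}=0,\qquad n_j=N^{2^j}\quad(j\ge0).$$
The sequence $f_t$ is decreasing. Epoch $j$ consists of the rounds in $(n_{j-1},n_j]$.

> **Slack-LP**
>
> **Inputs:** $\mathcal P,\beta,N$. Let $\bar\pi$ be any policy. At the start of epoch $j$, start a new oracle with $\delta=n_j^{-2}$. In round $t$:
>
> 1. **Estimation.** Read $(\hat r_t,\check\psi_t,\varepsilon_t)$ from the current oracle.
> 2. **Policy optimization.** Find $w_t$ and $\tilde\pi_t$ such that
> $$\tilde\pi_t\in\arg\max\{\hat r_t(\pi):\check\psi_{t,i}(\pi)\le4w_t\ \forall i\},\qquad w_t=\max\{f_t,\|\varepsilon_t\|_{\tilde\pi_t}\}.\tag{4}$$
> If no policy has $\check\psi_t(\pi)\le0$, let $\tilde\pi_t$ be arbitrary. Put $\sigma_t=\|\varepsilon_t\|_{\tilde\pi_t}$.
> 3. **Baseline update.** If $\sigma_t\le f_t$, set $\bar\pi\leftarrow\tilde\pi_t$.
> 4. **Sampling.** With probability $q_t=\min\{1,f_t^2/\sigma_t^2\}$, independently of $c_t$, play $\tilde\pi_t$ and feed the round to the oracle. Otherwise play $\bar\pi$ and discard the observation.

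**Lemma 5.1.** If some policy has $\check\psi_t(\pi)\le0$, then (4) has a solution. In particular, it has one whenever the estimates are valid.

This lemma and the main theorem are proved in Appendix B.

**Theorem 5.1.** Under Assumptions 3.1–3.3, Slack-LP satisfies, for all $T\ge1$,
$$R_T^+=O\left(\min\left\{\frac{\beta}{\Delta^\circ}\log\Big(N\min\Big\{T,\frac{\beta}{G\Delta^\circ}\Big\}\Big),\ \sqrt{\beta T\log(NT)}\right\}\right),$$
$$V_T^+=O\Big(\sqrt{\beta T\log(NT)}\Big),$$
with absolute constants. In particular, $\sup_TR_T^+<\infty$ on every feasible instance with $G>0$.

Since $\Delta^\circ\ge\Delta^\star/3$, these bounds imply those of Ben Yahmed (2026, Theorem 5.1) on every instance covered there. They improve on them in three ways.

- **Horizon.** The factor $\log T$ stops growing whenever the constraints affect the optimal value.
- **Scope.** The gap is positive on every finite instance and on every instance with $G>0$. Degenerate optima, ties, continuous contexts and the absence of a Lagrange multiplier are all allowed.
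- **Number of contexts.** The bound $\log T/\Delta^\star$ is always at least $\frac12(|\mathcal C|-d)\log T$. In Example 1, our bound is $O(\beta\log(\beta N))$ for all $T$ and all large $n$.

The violation bound contains no instance-dependent factor. This is the main difficulty. A slack of order $\sigma/G$ would cover an estimation error $\sigma$ directly, but it would multiply the violation by $1/G$. We show instead that near-greedy play loses only $o(\sigma)$ (Lemma A.1), so a slack of order $\sigma$ suffices.

## 6 A Primal–Dual Variant for Unknown Context Distributions

Slack-LP needs $\mathcal P$ and a search over linear programs. The following algorithm needs neither, and uses $O(d|\mathcal A|)$ operations per round besides the oracle.

Its multiplicative prices correspond to the exponential Lyapunov function of Sinha & Vaze (2024). Subtracting a regularizer in the dual update, to avoid Slater's condition, follows Yu et al. (2026). The new ingredient is the squared width in that regularizer, which produces the logarithmic regret.

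> **Slack-PD**
>
> **Inputs:** $T,\beta,N$ and $\kappa\ge1$. Start one oracle with $\delta=T^{-2}$. Set
> $$E=\beta\log(NT^2)+4,\quad \Lambda=E+\log(d(T+1)),\quad \eta=\tfrac1\kappa\min\{\tfrac1{16},\sqrt{\Lambda/T}\},\quad \mu_{1,i}=\eta/d.$$
> In round $t$:
>
> 1. Play $a_t\in\arg\max_a(\hat r_t-\mu_t\cdot\check\psi_t)(c_t,a)$ and feed the round to the oracle.
> 2. Set $y_t=16\kappa^2\eta^2+\varepsilon_t(c_t,a_t)^2/16$ and $\mu_{t+1,i}=\mu_{t,i}\big(1+\eta\check\psi_{t,i}(c_t,a_t)-y_t\big)$.

**Theorem 6.1.** Under Assumptions 3.1–3.3, Slack-PD satisfies
$$R_T\le2+\min\{4E/\Delta_\kappa,\ \sqrt{TE}\},\qquad V_T\le37\kappa\sqrt{T\Lambda}.$$

The proof is in Appendix C. This guarantee is weaker than Theorem 5.1: it allows cancellation, and $\Delta_1$ can vanish when contexts have large atoms. By Lemma 4.2, however, any $\kappa\ge2/G$ gives regret $O(E/G)$ with no condition on the action gaps.

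## 7 Lower Bounds

Both results are proved in Appendix D. Their instances have one constraint and satisfy Assumption 3.3 with $\beta=2$ and $N=3$.

**Theorem 7.1.** Let $\Delta\in(0,\frac14]$, $\gamma\in[0,\frac12]$ and $n=\lfloor\min\{T,1/\gamma\}\rfloor$. There are two instances with $\Delta^\circ\ge\Delta$ and $G\ge\gamma$ such that every algorithm has, on one of them,
$$R_T^+\ge\frac{\log(\Delta^2n)}{30\Delta}-\frac32 .$$

For small $\Delta$ and $n\ge\Delta^{-3}$, this is of order $\log(n)/\Delta$, and so is the bound of Theorem 5.1. In this range, the joint dependence on the horizon, the gap and the price is minimax optimal.

**Theorem 7.2.** Let $\kappa\ge1$, $0<\lambda\le1/(150\kappa)$, $\theta=(100\kappa\lambda)^2$ and $T\ge1/\theta$. There are two instances with $\Delta_{150\kappa}\ge\theta\lambda/8$ such that every algorithm has, on one of them,
$$V_T>\kappa\sqrt T\qquad\text{or}\qquad R_T\ge\kappa\lambda\sqrt T .$$

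The bound on $\Delta_{150\kappa}$ does not depend on $T$. So violation $\tilde O(\kappa\sqrt T)$ lets the learner ignore a fraction $\kappa^2|\mu|^2$ of the contexts, while violation $\kappa\sqrt T$ does not let it ignore a constant multiple of that fraction. The quantile level in Definition 4.3 is therefore sharp up to logarithmic factors.

## Conclusion

At violation $\tilde O(\sqrt T)$, bounded regret is achievable on every feasible instance whose constraints affect the optimal value, without identifying an active set. We have not lowered the violation, for which Gangrade et al. (2024) exhibit a square-root barrier when cancellation is excluded. It remains open whether Theorem 5.1 holds in full when the context distribution is unknown.

## A Sub-Optimality Characterization

### A.1 Proof of Lemma 4.1

We first recall the definitions of Ben Yahmed (2026), for $d$ constraints and contexts of probability $p_c>0$.

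The inequalities of the benchmark are $\psi_i(\pi)\le0$, indexed by $i$, and $\pi(c,a)\ge0$, indexed by $(c,a)$. A *basis* $I$ (called a candidate set there) consists of $|\mathcal C|(|\mathcal A|-1)$ of them that are linearly independent jointly with the simplex equalities. Non-degeneracy means that $\pi^\star$ is unique and that its active inequalities form a basis $I^\star$.

Let $\Gamma(x,I)$ be the set of policies with $\psi_i(\pi)\le x$ for all $i$, $\psi_i(\pi)\ge-x$ for $i\in I$, and $\pi(c,a)=0$ for $(c,a)\in I$. Let $s(I)$ be the least $x\ge0$ for which this set is nonempty. Let $z_I(x)$ be the largest reward on it, and let $\mathcal L(I)$ be the Lipschitz constant of $z_I$ on $[s(I),\infty)$. Then
$$\Delta(I)=\max\Big\{s(I),\frac{v^\star-z_I(s(I))}{1+\mathcal L(I)}\Big\},\qquad\Delta^\star=\min_{I\ne I^\star}\Delta(I)\le1 .$$
As in that paper's analysis,
$$\pi\in\Gamma(x,I)\ \text{ and }\ r(\pi)\ge v^\star-x\quad\Longrightarrow\quad\Delta(I)\le x.\tag{5}$$
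Indeed, $s(I)\le x$ and $v^\star-x\le z_I(x)\le z_I(s(I))+\mathcal L(I)x$.

**Lower bound on $\Delta^\circ$.** Let $(s,\mu,\pi)$ be a candidate with $3s<\Delta^\star$. Then $\pi$ lies in the polytope of policies
$$Q=\{\pi':\ \psi_i(\pi')\le3s\ \ \forall i,\quad\psi_i(\pi')\ge2s\text{ if }\mu_i>0\}.$$
A vertex $\pi'$ of $Q$ is determined by the simplex equalities and by independent active constraints of the form $\pi'(c,a)=0$ or $\psi_i(\pi')\in\{2s,3s\}$. Their indices form a basis $I$, and $\pi'\in\Gamma(3s,I)$.

Suppose $I=I^\star$, and let $\lambda^\star$ be an optimal dual solution of the benchmark. By complementary slackness, $\lambda_i^\star=0$ for $i\notin I^\star$, and $g_{\lambda^\star}(c,a)=0$ for $(c,a)\notin I^\star$. By (1) and (2),
$$r(\pi')\ge D(\lambda^\star)+|\lambda^\star|s\ge v^\star+Gs.$$

Suppose $I\ne I^\star$, and put $x=g_\mu(\pi')$. By (1) and (2), $r(\pi')\ge v^\star-x$. Then (5) gives $\max\{3s,x\}\ge\Delta^\star$, so $x\ge\Delta^\star>3s$. Hence
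$$v^\star+Gs-r(\pi')\le\frac{4x}3\le\frac{4x^2}{3\Delta^\star}\le\frac4{3\Delta^\star}\,g_\mu^2(\pi').$$

The outer inequality thus holds at every vertex. Both of its sides are affine in $\pi'$, so it holds at $\pi$. Every deficient candidate therefore has gap at least $\Delta^\star/3$.

**Upper bound on $\Delta^\star$.** The policy $\pi^\star$ has at most $|\mathcal C|+d$ nonzero entries, so it is deterministic on at least $|\mathcal C|-d$ contexts. One of these has $p_c\le1/(|\mathcal C|-d)$.

Switch its action from $a$ to some $a'\ne a$, and replace $(c,a')$ by $(c,a)$ in $I^\star$. The span of the constraints, including the simplex equalities, is unchanged. We thus obtain a basis $I\ne I^\star$. The new policy lies in $\Gamma(2p_c,I)$ and has reward at least $v^\star-p_c$. By (5), $\Delta^\star\le2p_c$. ∎

### A.2 Proof of Lemma 4.2

Split $g_\mu$ according to whether it is below $h$, and apply Cauchy–Schwarz to the lower part. For all $\mu$, $\pi$ and $h>0$,
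$$g_\mu(\pi)\le\sqrt{\mathcal P(m_\mu<h)}\,\|g_\mu\|_\pi+\|g_\mu\|_\pi^2/h.\tag{6}$$
When $H_\kappa(\mu)>0$, letting $h\uparrow H_\kappa(\mu)$ gives
$$g_\mu(\pi)\le\kappa|\mu|\,\|g_\mu\|_\pi+\|g_\mu\|_\pi^2/H_\kappa(\mu).\tag{7}$$

Take a deficient candidate. We may assume $s<1$, since otherwise its gap is at least $1$. By (1),
$$0<\rho\le v^\star+Gs-D(\mu)-2|\mu|s+g_\mu(\pi).$$
Since $G\le1$ and $g_\mu(\pi)\le s$, this gives $s>(D(\mu)-v^\star)/2$. By (2), it also gives $\rho\le g_\mu(\pi)-|\mu|s$. Then (7) yields $\|g_\mu\|_\pi^2/\rho\ge H_1(\mu)$. Hence $\Delta^\circ\ge\Delta_1$.

If $|\mu|\le G/2$, then (2) with $s=1$ gives $(D(\mu)-v^\star)/2\ge G/4$. Suppose instead that $|\mu|>G/2$. Then $H_\kappa(\mu)=\infty$ whenever $\kappa\ge2/G$ or $|\mu|\ge1$. Under the margin condition, $H_1(\mu)\ge(G^2/(4B))^{1/\alpha}$ for $|\mu|\le1$. ∎

### A.3 Proof of Lemma 4.3

The key step moves the prices slightly, so that near-ties become exact ties and all other gaps are comparatively large.

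**Lemma A.1.** Let $s_n>0$ tend to $0$, and let $\mu_n\ge0$ and $\pi_n$ satisfy $\|g_{\mu_n}\|_{\pi_n}\le s_n$. Along a subsequence, there are $\nu_n\ge0$ with
$$\operatorname{supp}\nu_n\subseteq\operatorname{supp}\mu_n,\qquad|\nu_n-\mu_n|=O(s_n),\qquad g_{\nu_n}(\pi_n)=o(s_n).$$

*Proof.* **Step 1 (separating scales).** Given a subsequence, let $W$ be the linear space of affine functions $\varphi:\mathbb R^d\to\mathbb R$ with $\varphi(\mu_n)=O(s_n)$ along it. Choose a subsequence that maximizes $\dim W$, which is at most $d+1$. Then
$$|\varphi(\mu_n)|/s_n\to\infty\qquad\text{for every }\varphi\notin W.$$
Otherwise, a further subsequence would add $\varphi$ to $W$.

**Step 2 (projection).** No nonzero constant belongs to $W$. So the linear parts of a basis $\varphi_1,\dots,\varphi_k$ of $W$ are independent, and the common zero set of $W$ is a nonempty affine subspace. Let $\nu_n$ be the Euclidean projection of $\mu_n$ onto it. Then
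$$|\nu_n-\mu_n|=O\big(\max_j|\varphi_j(\mu_n)|\big)=O(s_n).$$
Every affine $\varphi$ now falls into one of two cases:

- If $\varphi\in W$, then $\varphi(\nu_n)=0$ for all $n$.
- If $\varphi\notin W$, then $|\varphi(\nu_n)|/s_n\to\infty$ and $\varphi(\nu_n)/\varphi(\mu_n)\to1$.

Apply this to the $d$ coordinate functions. For large $n$, it gives $\nu_n\ge0$ and the inclusion of supports.

**Step 3 (the remaining gaps).** Fix a context $c$ and apply the same dichotomy to the finitely many functions $\mu\mapsto\ell_\mu(c,b)-\ell_\mu(c,a)$. It gives $m_{\nu_n}(c)/s_n\to\infty$. By dominated convergence, $\mathcal P(m_{\nu_n}<Ms_n)\to0$ for every $M$.

Also, $\|g_{\nu_n}\|_{\pi_n}\le s_n+2|\nu_n-\mu_n|\le Cs_n$ for some constant $C$. Inequality (6) with $h=Ms_n$ yields
$$\limsup_n g_{\nu_n}(\pi_n)/s_n\le C^2/M.$$
Let $M\to\infty$. ∎

*Proof of Lemma 4.3.* Suppose $\Delta^\circ=0$. Take deficient candidates $(s_n,\mu_n,\pi_n)$ whose gaps tend to $0$. Then $s_n\to0$, so Lemma A.1 applies. The inclusion of supports gives $\nu_n\cdot\psi(\pi_n)\ge2|\nu_n|s_n$. Identity (1) at $\nu_n$ then gives
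$$0<\rho_n\le v^\star+Gs_n-D(\nu_n)-2|\nu_n|s_n+o(s_n).\tag{8}$$
By (2) at $2s_n$, the right side is at most $-Gs_n+o(s_n)$. Hence $G=0$.

With $G=0$ and $D(\nu_n)\ge v^\star$, inequality (8) forces $\nu_n\to0$, and so $\mu_n\to0$. Moreover $D(0)=v^\star$, so $\rho_n=g_0(\pi_n)$.

Suppose that $m_0\ge h>0$ almost surely. Once $|\mu_n|\le h/4$, we have $g_{\mu_n}\ge g_0/2$, and therefore $g_0\le g_0^2/h\le4g_{\mu_n}^2/h$. The gap of the $n$th candidate is then at least $h/4$, a contradiction. Hence $\operatorname{ess\,inf}m_0=0$.

Conversely, let $G=0$ and $\operatorname{ess\,inf}m_0=0$, and fix $h\in(0,1)$. Note that $g_0(\pi^\star)=0$. Let $\pi'$ play an action with $0<g_0<h$ on $\{m_0<h\}$, and follow $\pi^\star$ elsewhere. Put $\pi=(1-h)\pi^\star+h\pi'$. Then $(h,0,\pi)$ is a candidate with $\rho=g_0(\pi)>0$ and $\|g_0\|_\pi^2\le h\rho$. So $\Delta^\circ\le h$ for every $h\in(0,1)$. ∎

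## B Guarantees of Slack-LP

### B.1 Proof of Lemma 5.1

Let $J=[f_t,\max\{f_t,2\}]$. For $w\in J$, let $S(w)$ be the set of values $\max\{f_t,\|\varepsilon_t\|_\pi\}$ over the optimal policies of the program with slack $4w$.

The range of $(\hat r_t(\pi),\check\psi_t(\pi),\varepsilon_t^2(\pi))$ is compact and convex, so $S(w)$ is a nonempty closed interval in $J$. The optimal value is finite and concave on $w\ge0$, hence continuous on $J$. Together with compactness, this shows that $S$ has a closed graph. Kakutani's fixed-point theorem gives $w\in S(w)$.

Finally, valid estimates satisfy $\check\psi_t(\pi^\star)\le0$. ∎

### B.2 One round

**Lemma B.1.** Let the estimates be valid, let $\mu\ge0$, and let $\pi$ maximize $(\hat r-\mu\cdot\check\psi)(\pi)$. With $\sigma=\|\varepsilon\|_\pi$,
$$r(\pi)+\sigma\ \ge\ \hat r(\pi)\ \ge\ D(\mu)+\mu\cdot\check\psi(\pi),\qquad\|g_\mu\|_\pi\le(1+|\mu|)\sigma .$$

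*Proof.* The function $\hat\ell=\hat r-\mu\cdot\check\psi$ satisfies $\ell_\mu\le\hat\ell\le\ell_\mu+(1+|\mu|)\varepsilon$. Almost surely under $\pi$,
$$\hat\ell(c,a)=\max_b\hat\ell(c,b)\ge\max_b\ell_\mu(c,b).$$
Taking expectations and using $\varepsilon(\pi)\le\sigma$ gives the first claim. Subtracting $\ell_\mu(c,a)$ gives $g_\mu\le(1+|\mu|)\varepsilon$ almost surely, and hence the second. ∎

**Lemma B.2.** If the estimates of round $t$ are valid, then $\psi_i(\tilde\pi_t)\le5w_t$ for all $i$, and $v^\star-r(\tilde\pi_t)\le\sigma_t$. If also $2f_t<\Delta^\circ$, then
$$v^\star-r(\tilde\pi_t)\le6\sigma_t^2/\Delta^\circ-2Gf_t.\tag{9}$$

*Proof.* Drop the index $t$. Validity gives $\psi_i(\tilde\pi)\le4w+\sigma\le5w$.

Because $w>0$, the policy $\pi^\star$ is strictly feasible in (4). So there is a multiplier $\mu\ge0$ such that $\tilde\pi$ maximizes $\hat r-\mu\cdot\check\psi$, and $\check\psi_i(\tilde\pi)=4w$ whenever $\mu_i>0$. Lemma B.1 and (2) give
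$$v^\star-r(\tilde\pi)\le\sigma-4w|\mu|\le\sigma.$$
To prove (9), we distinguish three cases.

- If $2\sigma\ge\Delta^\circ$, then $\sigma>f$, and $\sigma+2Gf\le3\sigma\le6\sigma^2/\Delta^\circ$.
- If $|\mu|>1$, then $v^\star-r(\tilde\pi)\le-3w\le-2Gf$.
- Otherwise $2w<\Delta^\circ$ and $\|g_\mu\|_{\tilde\pi}\le2\sigma\le2w$. Also $\psi_i(\tilde\pi)\ge\check\psi_i(\tilde\pi)=4w$ whenever $\mu_i>0$. So $(2w,\mu,\tilde\pi)$ is a candidate, and (3) gives $v^\star-r(\tilde\pi)\le4\sigma^2/\Delta^\circ-2Gw$. ∎

### B.3 The baseline is recent

Let $b_t=q_t\sigma_t^2=\min\{\sigma_t^2,f_t^2\}$. Let $\mathcal E_t$ be the event that all estimates in the rounds $(t/2,t]$ are valid and that $\sigma_\tau\le f_\tau$ for some $\tau\in(t/2,t]$.

**Lemma B.3.** For all $t$, we have $\mathbb E\sum_{\tau\le t}b_\tau\le14L_t$ and $\mathbb P(\mathcal E_t)\ge1-9/t^2$.

*Proof.* Let $X_\tau=\varepsilon_\tau(c_\tau,a_\tau)^2$ if round $\tau$ is fed to the oracle, and $X_\tau=0$ otherwise. Then $X_\tau\in[0,4]$ and $\mathbb E[X_\tau\mid\mathcal H_{\tau-1}]=b_\tau$. The decision to feed a round does not depend on its context or outcome, so Assumption 3.3 applies to each oracle.

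The budget of oracle $j$ is $\beta\log(Nn_j^2)\le3\cdot2^j\beta\log N$. If $t$ lies in epoch $j$, then $L_t\ge2^{j-1}\beta\log N$. So the budgets of all oracles started by time $t$ sum to at most $12L_t$. Oracle failures add at most $\sum_j4n_j\cdot n_j^{-2}\le2$ in expectation. Since $L_t\ge1$, the first claim follows.

Since $n_{j+1}\ge3n_j$, the window $(t/2,t]$ meets at most two epochs, and each of them has $n_j>t/2$. With probability at least $1-8/t^2$, their oracles succeed. The estimates in the window are then valid, and $\sum X_\tau\le12L_t$ over the window.

From $e^{-x}\le1-x/2$ on $[0,1]$, we get $\mathbb E[e^{b_\tau/8-X_\tau/4}\mid\mathcal H_{\tau-1}]\le1$. By Markov's inequality, outside a further event of probability at most $t^{-2}$, the sums over the window satisfy
$$\sum b_\tau\le2\sum X_\tau+16\log t\le40L_t .$$
If $\sigma_\tau>f_\tau$ held throughout the window, we would have $\sum b_\tau\ge(t/2)f_t^2=50L_t$, a contradiction. ∎

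### B.4 Proof of Theorem 5.1

**Step 1 (the policy played).** We claim that, on $\mathcal E_t$,
$$\psi_i(\pi_t)\le13f_t,\qquad v^\star-r(\pi_t)\le3f_t,\tag{10}$$
$$v^\star-r(\pi_t)\le18b_t/\Delta^\circ-2Gf_t\qquad\text{if }3f_t<\Delta^\circ.\tag{11}$$

If $\sigma_t\le f_t$, then $\pi_t=\tilde\pi_t$, $w_t=f_t$ and $b_t=\sigma_t^2$. The claim then follows from Lemma B.2.

Otherwise $\pi_t=q_t\tilde\pi_t+(1-q_t)\tilde\pi_\tau$, where $\tau\in(t/2,t)$ is the last baseline update. In this case
$$q_tw_t=q_t\sigma_t\le f_t,\qquad b_t=f_t^2,\qquad\sigma_\tau\le w_\tau=f_\tau,\qquad f_t\le f_\tau\le\sqrt2f_t .$$
Apply Lemma B.2 to rounds $t$ and $\tau$. The cost is at most $5(1+\sqrt2)f_t$, and the regret is at most $(1+\sqrt2)f_t$. This proves (10).

If $3f_t<\Delta^\circ$, then $2f_\tau<\Delta^\circ$, so (9) applies to both rounds. The regret is then at most $6(b_t+2f_t^2)/\Delta^\circ-2Gf_t$, which is (11).

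**Step 2 (worst-case bounds).** Each round adds at most $1$ to either metric. So the rounds in which $\mathcal E_t$ fails add at most $\sum_t9/t^2\le15$ in expectation. Moreover,
$$\sum_{t\le n}f_t\le20\sqrt{nL_n}=200L_n/f_n.\tag{12}$$
With (10), this gives $R_T^+,V_T^+=O(\sqrt{TL_T})$.

**Step 3 (gap-dependent bound).** Assume $\Delta^\circ>0$. Let $t_0$ be the first round with $f_t\le G\Delta^\circ/9$, with $t_0=\infty$ if $G=0$. Put $T'=\min\{T,t_0\}$. We split the rounds $t\le T$ in which $\mathcal E_t$ holds into three groups.

- For $t\ge t_0$, (11) and $b_t\le f_t^2$ give $r(\pi_t)\ge v^\star$. These rounds add nothing.
- The rounds with $3f_t\ge\Delta^\circ$ form an initial segment $[1,n]$ with $n\le T'$. If it is nonempty, then by (10) and (12) it adds at most $600L_n/f_n\le1800L_{T'}/\Delta^\circ$.
- The remaining rounds satisfy $t\le T'$. By (11) and Lemma B.3, they add at most $252L_{T'}/\Delta^\circ$ in expectation.

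Hence $R_T^+=O(L_{T'}/\Delta^\circ)$.

If $G>0$, put $x=\beta/(G\Delta^\circ)\ge1$. Since $\log(Nt)\le\sqrt{Nt}$, we have $t_0\le\lceil8100^2Nx^4\rceil$. So $L_{t_0}=O(\beta\log(Nx))$, which gives the stated bound. The last assertion of the theorem follows from Lemma 4.3. ∎

## C Proof of Theorem 6.1

Let $x_{t,i}=\eta\check\psi_{t,i}(c_t,a_t)-y_t$. Since $y_t\le5/16$ and $\eta\le1/16$, we have $x_{t,i}\ge-1/2$, and the prices stay positive.

Let $I_t$ indicate that the estimates of rounds $1,\dots,t$ are valid. It is $\mathcal H_{t-1}$-measurable. Put $\tau=\sum_{t\le T}I_t$ and $\sigma_t=\|\varepsilon_t\|_{\pi_t}$. Rounds with $I_t=0$ add at most $T\delta\le1$ to either metric. Assumption 3.3 and Cauchy–Schwarz give
$$\mathbb E\sum_t\sigma_t^2\le E,\qquad\mathbb E\sum_t\sigma_t\le\sqrt{TE}.$$

By the AM–GM inequality, $\mathbb E[y_t\mid\mathcal H_{t-1}]\ge2\kappa\eta\sigma_t$. Define
$$u_t=\mu_t\cdot\check\psi_t(\pi_t)-2\kappa|\mu_t|\sigma_t.$$
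Then $\mathbb E[|\mu_{t+1}|-|\mu_t|\mid\mathcal H_{t-1}]\le\eta u_t$. Summing, and using $|\mu_1|=\eta$,
$$0\le\mathbb E|\mu_{\tau+1}|/\eta\le1+\mathbb E\sum_tI_tu_t.\tag{13}$$

**Regret.** Suppose $I_t=1$. Lemma B.1, and separately (1) with $\check\psi_t\le\psi$, give
$$v^\star-r(\pi_t)+u_t\le\min\{\sigma_t,g_{\mu_t}(\pi_t)\}-2\kappa|\mu_t|\sigma_t-(D(\mu_t)-v^\star).$$
The right side is at most $\sigma_t$. When $\Delta_\kappa>0$, it is also at most $4\sigma_t^2/\Delta_\kappa$, because one of three cases holds.

- If $|\mu_t|\ge1$, it is nonpositive.
- If $D(\mu_t)-v^\star\ge2\Delta_\kappa$, it is at most $\sigma_t-2\Delta_\kappa\le\sigma_t^2/(8\Delta_\kappa)$.
- Otherwise $H_\kappa(\mu_t)\ge\Delta_\kappa$ and $\|g_{\mu_t}\|_{\pi_t}\le2\sigma_t$, and the bound follows from (7).

Sum over $t$. By (13), $\mathbb E\sum_tI_tu_t\ge-1$, and the regret bound follows.

**Constraint violation.** When $I_t=1$, Lemma B.1 gives $u_t\le\hat r_t(\pi_t)-D(\mu_t)\le1$. By (13) and Jensen's inequality,
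$$\mathbb E\log(\mu_{\tau+1,i}/\mu_{1,i})\le\log(d(T+1)).$$
We have $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $x_{t,i}^2\le2\eta^2+y_t$. Therefore
$$\eta\,\mathbb E\sum_tI_t\check\psi_{t,i}(\pi_t)\le\log(d(T+1))+\mathbb E\sum_t(2y_t+2\eta^2)\le\Lambda+34\kappa^2\eta^2T .$$
If $T\ge256\Lambda$, then $\kappa\eta=\sqrt{\Lambda/T}$, and
$$V_T\le35\kappa\sqrt{T\Lambda}+\sqrt{TE}+1\le37\kappa\sqrt{T\Lambda}.$$
Otherwise $V_T\le T\le16\sqrt{T\Lambda}$. ∎

## D Proofs of the Lower Bounds

In each construction, two instances $M_-$ and $M_+$ differ at a single context–action pair. There the reward is Bernoulli with mean $\frac12-h$ or $\frac12+h$ respectively, where $h\le\frac14$. All other observations are deterministic. One sample of this pair has Kullback–Leibler divergence at most $4h^2/(\frac14-h^2)\le22h^2$.

The oracle reports exact values at all other pairs. At the special pair, it reports $\hat r=\frac12+h$ and $\varepsilon=2h$ until it has $\lceil\log(1/\delta)/(2h^2)\rceil$ samples. It then reports the mean closer to their average, with $\varepsilon=0$. By Hoeffding's inequality, it errs with probability at most $\delta$. Its squared widths sum to at most $2\log(3/\delta)$. It is a function of the observations, so it gives the learner no further information.

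We use the chain rule for divergence, Pinsker's inequality, and the Bretagnolle–Huber inequality $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Lattimore & Szepesvári, 2020, Chapters 14–15).

### D.1 Proof of Theorem 7.1

There is one context and there are three actions.

| Action | Mean reward | Cost |
|---|---|---|
| 0 | $0$ | $\gamma/2-1/4$ |
| 1 | $1/2$ | $\gamma/2$ |
| 2 | $1/2\pm\Delta$ | $\gamma/2$ |

Feasibility requires weight at least $2\gamma$ on action 0. So $G=\gamma$ in $M_-$, and $G=\gamma(1+2\Delta)\le3\gamma/2$ in $M_+$.

For $\mu<1$, action 0 has Lagrangian gap above $1/4$, so $m_\mu=\Delta$. For $\mu\ge1$, $H_1(\mu)=\infty$. Hence $\Delta^\circ\ge\Delta_1\ge\Delta$ in both instances.

Let $Z$ count the plays of action 2 in the first $n$ rounds. Since $\gamma n\le1$,
$$R_n(M_-)\ge\Delta\,\mathbb E_-Z-1,\qquad R_n(M_+)\ge\Delta\,\mathbb E_+(n-Z)-\tfrac32 .$$
Put $U=\max_\pm R_T^+(M_\pm)+\frac32$. Since $R_T^+\ge R_n$, both $\Delta\,\mathbb E_-Z$ and $\Delta\,\mathbb E_+(n-Z)$ are at most $U$.

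The divergence between the two $n$-round histories is thus at most $22\Delta U$. The Bretagnolle–Huber inequality for the event $\{Z\ge n/2\}$ gives
$$2U\ge\frac{\Delta n}4e^{-22\Delta U}.$$
Hence $\Delta^2n\le8\Delta Ue^{22\Delta U}\le e^{30\Delta U}$. ∎

### D.2 Proof of Theorem 7.2

Note that $\theta\le1/2$, and set $h=1/(8\sqrt{\theta T})$. With probability $\theta$, the context is a special point $c_0$. There both actions have zero cost, and their mean rewards are $\frac12$ and $\frac12\pm h$. Otherwise the context $c$ is uniform on $[\lambda,3\lambda]$, and the reward–cost pairs are $(c,\frac12)$ and $(0,-\frac12)$.

**The gap.** The greedy policy for the price $2\lambda$ has zero cost, so $D(2\lambda)=v^\star$. For $\mu\le\lambda$, direct computation gives
$$D(\mu)-v^\star=(1-\theta)(3\lambda/4-\mu/2)\ge\lambda/8.$$
For $\mu>\lambda$, we have $\mathcal P(m_\mu<u)\le\theta+u/\lambda$ and $(150\kappa\mu)^2\ge2\theta$. So $H_{150\kappa}(\mu)\ge\theta\lambda$. Together these give $\Delta_{150\kappa}\ge\theta\lambda/8$.

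**The trade-off.** By (1),
$$R_T+2\lambda V_T=\mathbb E\sum_tg_{2\lambda}(\pi_t)\ge\theta h\sum_t\mathbb E\,\pi_t(\text{worse action}\mid c_0).$$
The divergence between the two histories is at most $22h^2\theta T=22/64$. By Pinsker's inequality, their total variation distance is below $1/2$. In each round, the two instances' probabilities of choosing the worse action at $c_0$ therefore sum to at least $1/2$.

So, on one of the instances,
$$R_T+2\lambda V_T\ge\frac{\theta hT}4=\frac{\sqrt{\theta T}}{32}\ge3\kappa\lambda\sqrt T .$$
If $V_T\le\kappa\sqrt T$ on that instance, then $R_T\ge\kappa\lambda\sqrt T$. ∎
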